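# Computing the long-run ranking values of error-driven learners in stochastic OT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many ranking vectors fit a given test case, yet different runs of the *Gradual Learning Algorithm* (GLA) end with nearly the same ranking values. We compute the long-run values for Boersma and Hayes's (2001) Ilokano test case, and for their Finnish test case as simplified by Magri and Storme (2020). With gaussian noise of standard deviation σ and constant plasticity, the ranking vector after $t$ iterations, divided by $2\sigma\sqrt{\ln t}$, converges almost surely to an explicit limit. This limit is independent of the initial values, the plasticity, and the (positive) frequencies of the data. The proof rests on a general reduction: under three conditions, the stochastic learner behaves like a deterministic one that always corrects its likeliest error. We also prove that the GLA succeeds on the simplified Finnish test case, and that it fails once two of the six underlying forms are withheld.

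*Keywords:* stochastic Optimality Theory; Gradual Learning Algorithm; phonological variation; implicit bias.

## 1 Introduction

Categorical data require certain constraints to be far apart, but they do not say how far. Nonetheless, Boersma and Hayes (2001) and Magri and Storme (2020, note 6; henceforth MS) find that repeated runs of the GLA return almost the same ranking values. In MS's Finnish simulation, six constraints start at 100 and end near 314, 277, and 231. Why these numbers?

This article offers a method for computing such values. Gaussian noise never allows errors on categorical data to stop, so the learner keeps widening what Boersma (1997) calls its safety margin. Gaussian tails are so thin that the widening is eventually done by the likeliest errors alone. What remains is a deterministic problem, which can be solved by hand for Ilokano and Finnish. The three Finnish strata, for instance, rise in the ratio 5 : 4 : 3.

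Earlier analyses bound the number of errors on categorical data (Tesar and Smolensky 1998; Boersma 2009; Magri 2012, 2016), or identify order-independent properties of deterministic runs (Magri 2014). For variation, MS prove that the GLA succeeds on Ilokano with bounded noise, while for Finnish they give simulations and an informal explanation. We know of no earlier derivation of the ranking values themselves.

The closest results elsewhere show that gradient descent on logistic-type losses diverges in the direction of maximum margin (Soudry et al. 2018; Ji and Telgarsky 2019; Nacson, Srebro, and Soudry 2019). Those proofs use a convex loss, which the GLA in general lacks. Our deterministic learner is instead a relative of Krauth and Mézard's (1987) minimum-overlap rule. We analyze it with the reflection arguments of Skorokhod (1961) and Harrison and Reiman (1981).

Section 2 fixes the setting and section 3 develops the method. Sections 4 and 5 apply it to Ilokano and Finnish, and section 6 concludes. Proofs are in the appendices.

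## 2 OT stochastic error-driven learning

A *test case* consists of constraints $C_1,\dots,C_n$ and finitely many underlying forms with positive frequencies. Each form has finitely many candidates with distinct violation profiles, and a probability distribution over them. Candidates with positive probability are *variants*. The others are *unattested*. The comparison of a variant with another candidate is summarized by an *elementary ranking condition* (ERC), which marks the constraints preferring the variant with W and those preferring the other candidate with L.

At iteration $t$, the learner holds a ranking vector $\theta^t$ and receives an independently sampled underlying form with one of its variants. It ranks the constraints according to $\theta^t+\epsilon^t$ and computes the winner. Unless stated otherwise, the noise values $\epsilon^t_k$ are independent gaussians with mean 0 and standard deviation σ. If the winner differs from the variant received, the learner uses the ERC that compares them, following one of the rules in (1). The plasticity $\eta>0$ is constant and $\theta^0$ is arbitrary.

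(1)

| rule | each of the $w$ W's is promoted by | demoted by η |
|---|---|---|
| GLA | $\eta$ | every L |
| minGLA | $\eta$ | the highest L |
| EDCD | $0$ | every L ranked above all the W's |
| CEDRA | $\eta/(w+1)$ | every L ranked above all the W's |

An *error* $e$ is a piece of data together with a ranking that fails on it. It changes the ranking vector by $\eta v_e$. The error is *categorical* if the ranking selects an unattested candidate, and *variable* if it selects another variant. We assume that some categorical error exists. Let $N(t)$ be the number of categorical errors made before iteration $t$, and set

(2) $\quad M(t)=2\sigma\sqrt{\ln t}.$

A run is *tame* if $N(t)$ and the Euclidean norm $|\theta^t|$ are both $O(M(t))$.

## 3 From the stochastic learner to a greedy one

### 3.1 When categorical errors are few

MS bound the categorical errors on Ilokano by peeling off a few constraints at a time. Their argument extends to a whole class of test cases. Call a test case *layered* if it satisfies (3).

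(3)

a. Each form has at most two variants, and the ERC comparing two variants has one W and one L. Join these two constraints by a *dotted line*, and call the connected components *blocks*.

b. The blocks can be ordered so that each ERC with an unattested loser has a W in a block above those of all its L's.

c. The constraints can be assigned to ordered *layers* so that, in each ERC, no W lies in a lower layer than an L, and at most one W shares its layer with an L.

**Fact 1** *Consider the GLA or the minGLA on a layered test case. With bounded noise, the number of categorical errors is bounded, whatever the order of the data. With gaussian noise, almost every run is tame.*

### 3.2 The margin

Let $K_e$ be the closed convex cone of vectors compatible with the ranking of the error $e$. Define

(4) $\quad d_e(\theta)=\sqrt2\,\operatorname{dist}(\theta,K_e),\qquad d(\theta)=\min_{e\text{ categorical}}d_e(\theta).$

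We call $d(\theta)$ the *margin* of θ. A categorical error is *tight* at θ if $d_e(\theta)=d(\theta)$.

The factor $\sqrt2$ makes the margin of a simple swap equal to the gap between the two constraints. If an error requires one constraint to cross two tied constraints, a gap $g$ provides a margin $g/\gamma$, where

$$\gamma=\sqrt3/2.$$

### 3.3 Greedy paths

Variable errors move θ within the span $V$ of their update vectors. Informally, the variation is *anchored* if these errors hold θ close to a subspace $Z$ complementary to $V$. Appendix B.1 gives the definition. Let Π be the projection onto $Z$ along $V$. Then $\Pi v_e$ is the net effect of a categorical error after the variable errors have restored the ties.

Anchoring is automatic when there is no variation. It also holds for the GLA and the minGLA under (3a), with $Z$ the set of vectors that are constant on blocks.

A *greedy path* describes a learner that only corrects tight errors. It consists of nondecreasing functions $\lambda_e$ on an interval $[0,\tau_1]$, one for each categorical error, with $\lambda_e(0)=0$ and $\sum_e\lambda_e(\tau)=\tau$. Its position is

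(5) $\quad u(\tau)=u(0)+\sum_e\lambda_e(\tau)\,\Pi v_e,\qquad u(0)\in Z.$

We require that $d(u(\tau))>0$ for $\tau>0$, and that $\lambda_e$ be locally constant wherever $e$ is not tight at $u(\tau)$.

Finally, corrections must not undo one another. The learner is *stable* if the following holds at every $u\in Z$ with $d(u)>0$. For every convex combination $w=\sum_e\alpha_e\Pi v_e$ over the errors tight at $u$, some $e$ with $\alpha_e>0$ satisfies $\nabla d_e(u)\cdot w>0$.

**Fact 2** *Consider any rule in (1) on a test case where the variation is anchored and the learner is stable. On almost every tame run, $d(\theta^t)/M(t)\to1$, and every limit point of $\theta^t/M(t)$ is the endpoint of a greedy path that starts at 0 and ends at margin 1.*

Greedy paths do not depend on the initial values, the plasticity, or the frequencies. If all the paths in fact 2 have the same endpoint, $\theta^t/M(t)$ converges to it, and the limit is independent of all three.

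### 3.4 Two general classes

**Fact 3**

*a. Consider a test case without variation that is consistent with some ranking. For EDCD and the CEDRA, the conclusion of fact 2 holds almost surely. For EDCD, $\theta^t/M(t)$ converges almost surely to the coordinatewise greatest vector $u\le0$ with $d(u)\ge1$.*

*b. Consider a layered test case in which no ERC has more than one W, and forms with two variants have no third candidate. For the minGLA, $\theta^t/M(t)$ converges almost surely to the shortest vector $u\in Z$ with $d(u)\ge1$.*

Uniqueness of the endpoint does need to be checked. Run the GLA on three categorical forms with the ERCs (W, L, –), (W, L, L), and (–, W, L). Then $\theta^t_1/M(t)\to3/(3+\varphi)$, where φ is the share of the second form in the combined frequency of the first two (appendix C.3).

## 4 The Ilokano metathesis test case

### 4.1 Description of the test case

Table 1 gives the ERCs, with the constraints numbered as in table 2. For /taʔo-en/, the index $v$ is 9 if the variant received is [taw.ʔen] and 10 if it is [taʔ.wen]. The other of these two indices is $\bar v$.

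| form and variants | competing candidates (W's; L's) |
|---|---|
| /paʔlak/, [pa.lak] | [pa.ʔlak] (5; 11), [pal.ʔak] (9; 11), [paʔ.lak] (10; 11) |
| /ʔajo-en/, [ʔaj.wen] | [ʔa.jo.en] (1; 8), [ʔa.jen] (2; 8), [ʔa.jo.ʔen] (7; 8) |
| /basa-en/, [ba.sa.ʔen] | [ba.sa.en] (1; 7), [ba.sen] (2; 7), [bas.a̯en] (3, 8; 7), [bas.wen] (4, 8; 7) |
| /taʔo-en/, [taw.ʔen] ~ [taʔ.wen] | the other variant ($\bar v$; $v$), [ta.ʔo.en] (1; 8, $v$), [ta.ʔen] (2; 8, $v$), [ta.ʔwen] (5; $v$), [ta.wen] (6, 11; $v$), [ta.ʔo.ʔen] (7; 8, $v$) |

Table 1: The Ilokano test case (after MS's table 15).

This test case is layered. For (3b), order the blocks from the top as $1,\dots,7,\{9,10\},8,11$. For (3c), take the layers $\{1,\dots,6\}$, $\{7,8\}$, $\{9,10,11\}$, again from the top.

### 4.2 Where the GLA and the minGLA end up

**Fact 4** *On the Ilokano test case with any positive frequencies, $\theta^t/M(t)$ converges almost surely to (6a) for the GLA and to (6b) for the minGLA.*

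(6)

a. $(a,a,a,a,\ 0,\ 0,\ a-1,\ 1-3a,\ a-1-\gamma,\ a-1-\gamma,\ a-2-\gamma)$, with $a=(5+3\gamma)/8$

b. $(a,a,a,a,\ a-1,\ a-1,\ a-1,\ a-2,\ a-1-\gamma,\ a-1-\gamma,\ a-2-\gamma)$, with $a=(8+3\gamma)/8$

The gap between $C_7$ and the tied pair $C_9,C_{10}$ is γ rather than 1, because [ta.ʔo.ʔen] must beat both variants in order to surface. The gap between $C_7$ and $C_8$ is 1 for the minGLA but about 1.8 for the GLA, which demotes $C_8$ even when it did not cause the error. The two limits are therefore not translates of each other. No principle of maximum margin that ignores the re-ranking rule can describe both.

### 4.3 Comparison with the simulation results

MS's simulations are finite, and they reduce the plasticity and the noise after a first stage. Fact 4 thus does not apply to them literally. As an illustration, table 2 compares their final values with $100+Mu$, where $u$ is the limit in (6) and $M=40$ is a single fitted scale.

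| constraint | GLA: predicted | GLA: MS | minGLA: predicted | minGLA: MS |
|---|---|---|---|---|
| 1 Onset | 138.0 | 138.0 | 153.0 | 152.0 |
| 2 Max-IO(V) | 138.0 | 140.0 | 153.0 | 150.0 |
| 3 \*LowGlide | 138.0 | 138.0 | 153.0 | 152.0 |
| 4 Ident-IO[low] | 138.0 | 142.0 | 153.0 | 154.0 |
| 5 \*[ʔC | 100.0 | 114.0 | 113.0 | 120.0 |
| 6 Max-OO(ʔ) | 100.0 | 110.0 | 113.0 | 120.0 |
| 7 Dep-IO(ʔ) | 98.0 | 98.0 | 113.0 | 106.0 |
| 8 Ident-IO[syl] | 26.0 | 24.0 | 73.0 | 72.0 |
| 9 Linearity | 63.3 | 67.0 | 78.3 | 81.1 |
| 10 \*ʔ] | 63.3 | 67.0 | 78.3 | 80.9 |
| 11 Max-IO(ʔ) | 23.3 | 24.0 | 38.3 | 38.0 |

Table 2: Predicted values and the values in MS's table 2.

The largest discrepancies, at $C_5$ and $C_6$, amount to seven and five promotions at the initial plasticity. In the limit, promotions of these two constraints by the GLA are of lower order than $M(t)$.

## 5 The Finnish genitive plurals test case

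### 5.1 Description of the test case

Table 3 gives MS's simplified test case. Each form has two candidates. The first three forms are categorical. The last three vary, so each also yields the opposite ERC.

| form | WTS | \*L.L | \*Í | \*H.H | \*Ŏ | \*Ă |
|---|---|---|---|---|---|---|
| /kala/ | W | L | | W | | |
| /luettelo/ | | W | | L | W | |
| /kamera/ | | W | | L | | W |
| /korjaamo/ | | | | L | W | |
| /maailma/ | | | | L | | W |
| /naapuri/ | | W | L | L | | |

Table 3: The simplified Finnish test case (after MS's table 11).

We write $S,\Lambda,I,H,B,A$ for the six ranking values, in the order of the columns.

### 5.2 Why the GLA succeeds

The worst-case reasoning behind fact 1 cannot work here. Take one error on /kala/, three on /luettelo/, two on /korjaamo/ that promote \*H.H, and one on /naapuri/ that promotes \*H.H. Together they raise every constraint except \*Ă by η. From equal initial values, this cycle can repeat forever if the noise can bridge a few multiples of η. Success therefore depends on the data being sampled at random.

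**Fact 5** *Consider the GLA on the test case in table 3, with any positive frequencies. Almost surely, it makes finitely many categorical errors if the noise is bounded, and the run is tame if the noise is gaussian. In both cases, the relative frequency with which it has predicted each candidate converges almost surely to that candidate's frequency in the data.*

The cycle is broken by the forms that involve \*Ă, however rare they are. Without them, the GLA fails.

**Fact 6** *Remove /kamera/ and /maailma/ from table 3. For any initial values, there is a $\delta>0$ such that every ranking vector the GLA can reach mispredicts the probability of some candidate by at least δ.*

The reason is that the remaining updates all preserve $S+I-H-B$, while a good fit requires this quantity to be large. Magri (2012) explains Pater's (2008) counterexample through a similar restriction on the reachable vectors. A counterexample of that kind is thus contained in the simplified Finnish data.

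### 5.3 Where the GLA ends up

**Fact 7** *For the GLA on the test case in table 3, with any positive frequencies, $\theta^t/M(t)\to(5,4,4,3,3,3)$ and $N(t)\sim18M(t)/\eta$ almost surely.*

With all six forms present, the preserved quantity is $S+I-H-B-A$. If the bottom stratum has risen by $h$ and both gaps between strata equal $M$, then $(h+2M)+(h+M)=3h$, so $h=3M$. The whole hierarchy has to climb in order to spread out.

With the fitted scale $M=43.6$, and the same caveats as in section 4.3, the three strata are predicted at 318.0, 274.4, and 230.8. MS's table 13 reports 314.0 for the first, 276.3 and 277.7 for the second, and 231.5, 228.8, and 231.5 for the third.

## 6 Conclusions

On the Ilokano and simplified Finnish test cases, the GLA's long-run ranking values are determined to leading order by the ERCs and the size of the noise. Initial biases and frequencies affect only lower-order terms. These terms include the small differences that encode the probabilities of the variants.

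The analysis also qualifies MS's remark that their bounds extend to gaussian noise. They do so with high probability for runs of a fixed length. Over an infinite run, the number of categorical errors grows like $\sqrt{\ln t}$, and those errors shape the ranking vector.

We leave open the rate of convergence, and a general criterion for when the greedy endpoint is unique.

## A Fact 1

Fix a horizon $t$. Let $\Delta\ge\eta$ bound the absolute initial values, and every difference between two noise values of the same iteration up to the horizon. With gaussian noise, we can almost surely take $\Delta=O(M(t))$, by the Borel–Cantelli lemma. We write $X\lesssim Y$ for $X\le Y+c\Delta$, where $c$ depends only on the test case.

**A.1** The following lemma bounds all partial sums at once. The idea comes from MS's lemma 3, which treats three constraints.

**Lemma 1** *Consider at most $n$ values, initially at most $U$. Suppose that each step does one of the following, and possibly lowers other values:*

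*i. it raises by η some values (perhaps none) that are at most $U$;*

*ii. it raises one value $\theta_h$ by η and lowers another value $\theta_k$ by η, where $\theta_h\le\theta_k+\Delta$.*

*Then no value ever exceeds $U+4n\Delta$.*

*Proof.* We show by induction on time that the sum $\Sigma_J$ over any set $J$ of $j$ values is at most $F(j)=jU+2\Delta j(2n-j)$.

Since $F(j)-F(j-1)\ge U+\eta$, a step of kind (i) preserves these bounds. A step of kind (ii) increases $\Sigma_J$ only if $h\in J$ and $k\notin J$. Before that step,

$$2\Sigma_J=\Sigma_{J\setminus\{h\}}+\Sigma_{J\cup\{k\}}+\theta_h-\theta_k\le F(j-1)+F(j+1)+\Delta=2F(j)-3\Delta.$$

Hence $\Sigma_J+\eta\le F(j)$. The lemma is the case $j=1$. □

**A.2** *Proof of fact 1.* We first show that all ranking values are $\lesssim0$, working upward through the layers. Take $U$ to be Δ plus a nonnegative bound for the layers below the current one.

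At any error, the highest L, say $C_k$, is demoted, and every W has a value at most $\theta_k+\Delta$. If $C_k$ lies in a lower layer, the step is of kind (i) for the current layer. If it lies in the current layer, (3c) allows at most one W there, so the step is of kind (i) or (ii). If it lies in a higher layer, the current layer contains no W. Lemma 1 therefore applies.

Next, assign each categorical error to the highest block that contains one of its W's. By (3b), all its L's lie in lower blocks. The sum of the values in a block is unchanged by variable errors. It rises by at least η with each error assigned to that block. It falls only with errors assigned to higher blocks, by at most $n\eta$ each.

Each block sum is $\lesssim0$. Induction from the top block thus gives $\eta N(t)\lesssim0$. The block sums are then also $\gtrsim0$, and hence so are the individual values. □

## B Fact 2

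**B.1** Given a complement $Z$ of $V$, let $\operatorname{imb}(\theta)=|\theta-\Pi\theta|$ be the *imbalance* of θ. A *variable sequence* is a finite sequence $\theta_{i+1}=\theta_i+\eta v_{e_i}$ in which every $e_i$ is a variable error. The variation is *anchored* if (7) holds for some $Z$ and some constant $c\ge1$, which may depend on η.

(7)

a. Let $\Delta\ge\eta$. If a variable sequence has $\operatorname{imb}(\theta_0)\le\Delta$, and satisfies $d_{e_i}(\theta_i)\le\Delta$ and $d(\theta_i)>c\Delta$ at each step, then its imbalance never exceeds $c\Delta$.

b. From any θ, some variable sequence of at most $c(1+|\theta|)$ steps, with $\theta_i\in K_{e_i}$ at each step, reaches a vector with $\min(\operatorname{imb},d)\le c$.

We will use the following observation: if the ranking of $e$ places $C_k$ above $C_h$, then $\theta_h-\theta_k\le d_e(\theta)$.

**Lemma 2** *Under (3a), the variation is anchored for the GLA and the minGLA, with Π the orthogonal projection that averages over blocks.*

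*Proof.* For (7a), subtract the block means, which are invariant, and apply lemma 1 to each block. This bounds the centered values from above. They sum to zero, so they are bounded from below as well.

For (7b), take the dotted line with the largest difference $D$. Then $D\ge c'\operatorname{imb}(\theta)$ for a constant $c'>0$. Stop if $D\le2\eta$. Otherwise present the variant preferred by the lower constraint, with a ranking compatible with θ. If an unattested candidate wins, then $d(\theta)=0$ and we stop. If the other variant wins, $\operatorname{imb}^2$ falls by $2\eta(D-\eta)\ge\eta D$. Hence imb falls by at least $c'\eta/2$, and we repeat. □

**B.2** Each $d_e$ is $\sqrt2$-Lipschitz, positively homogeneous, and continuously differentiable where it is positive.

**Lemma 3** *If the learner is stable, the margin $m(\tau)=d(u(\tau))$ is strictly increasing along every greedy path.*

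*Proof.* The functions $\lambda_e$ and $m$ are Lipschitz. Take an interior τ at which they are all differentiable. If $\lambda_e'(\tau)>0$, then $e$ is tight, so the nonnegative function $d_e(u(\cdot))-m$ vanishes at τ. Hence $m'=\nabla d_e\cdot u'$ for every such $e$. Stability, applied to $w=u'(\tau)$, gives $m'>0$. □

**B.3** We use the conditional Borel–Cantelli lemma in the following form (Freedman 1973). For an adapted sequence $X_t\in[0,1]$, the series $\sum X_t$ and $\sum E[X_t\mid\text{past}]$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to 1.

We work in *windows* $[T,4T]$, with $T$ a power of 2, and write $M=M(T)$. Throughout a window, $M(t)=(1+o(1))M$.

**Lemma 4** *Suppose that the variation is anchored, and fix $\delta\in(0,1)$. On almost every tame run, the following hold in all sufficiently late windows.*

*a. Every error $e$ made at time $t$ has $d_e(\theta^t)\le(1+\delta)M$.*

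*b. Every stretch of $T^{\delta^2/2}$ iterations contains at most $\lceil3/\delta^2\rceil$ iterations with $\sqrt2|\epsilon^t|>\delta M$.*

*c. Every stretch of $T^{\delta^2/2}$ iterations contains one with $\min(\operatorname{imb},d)\le c$.*

*d. At most $T^{1-\delta}$ iterations have $d(\theta^t)\le(1-\delta)M$.*

*e. Every categorical error $e$ made at time $t$ has $d_e(\theta^t)\le d(\theta^t)+\delta M$.*

*Proof.* An error $e$ requires $d_e(\theta^t)\le\sqrt2|\epsilon^t|$. Moreover, $P(\sqrt2|\epsilon|>\rho M)=T^{-\rho^2+o(1)}$. Union bounds show that (a) and (b) fail in a window with probability at most a negative power of $T$. These probabilities are summable over windows.

On a tame run, there is an integer $R$ with $|\theta^t|\le RM$ in all late windows. It suffices to treat each $R$ separately.

For (c), suppose that $\theta\in K_e$. Then $\theta+\epsilon\in K_e$ whenever $\epsilon\in K_e$, which has probability $1/n!$. So each step prescribed in (7b) has probability bounded away from zero. From a vector of norm at most $RM$, the whole sequence has length $O(M)$ and probability at least $e^{-O(M)}=T^{-o(1)}$. A stretch allows $T^{\delta^2/2-o(1)}$ successive attempts. The probability that the norm stays below $RM$ and all the attempts fail is at most $\exp(-T^{\delta^2/2-o(1)})$. This is summable over stretches and windows.

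For (d) and (e), we have uniformly over $|\theta|\le RM$

(8) $\quad P(e\text{ is made}\mid\theta^t=\theta)=T^{-(d_e(\theta)/M)^2+o(1)}.$

The upper bound was noted above. The lower bound holds because $K_e$ contains a unit ball within a fixed distance of each of its points.

Let $p_t$ be the conditional probability of a categorical error at time $t$, and let $\beta>0$. On a tame run, the sum of $t^{-\beta}$ over the times of categorical errors is finite. Hence $\sum t^{-\beta}p_t<\infty$ almost surely on such runs. As β is arbitrary, the $p_t$ in a window sum to at most $T^{o(1)}$. By (8), each iteration counted in (d) contributes at least $T^{-(1-\delta)^2+o(1)}$, which proves (d).

By (8) again, the conditional probability of violating (e) is at most $T^{-\delta^2+o(1)}p_t$. This is summable, which proves (e). □

**B.4** *Proof of fact 2.* Fix a tame run on which lemma 4 holds for all rational δ.

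*Step 1: each window contains a good time.* The interval $[T,2T]$ contains about $T^{1-\delta^2/2}$ disjoint stretches, far more than $T^{1-\delta}$. By (c) and (d), it contains a time with $\operatorname{imb}\le c$ and $d>(1-\delta)M$. Since δ is arbitrary, we can choose $t_0\in[T,2T]$ with $\operatorname{imb}(\theta^{t_0})\le c$ and $d(\theta^{t_0})\ge(1-o(1))M$.

*Step 2: the ties persist.* Let $t_1$ be the first time after $t_0$ with $d<M/2$, or $4T$ if that is earlier. Fix $\delta<1/(8c)$. By (c), any $t\in[t_0,t_1]$ is preceded, within one stretch, by a time $t'\ge t_0$ with $\operatorname{imb}(\theta^{t'})\le c$.

Between $t'$ and $t$, delete the updates made when $\sqrt2|\epsilon|>\delta M$. By (b), this shifts each vector by $O(1)$. The remaining errors are variable, because $d\ge M/2$. They satisfy the hypotheses of (7a) with $\Delta=2\delta M$. Hence $\operatorname{imb}(\theta^t)\le2c\delta M+O(1)$. Since δ is arbitrary, we have uniformly on $[t_0,t_1]$

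(9) $\quad \theta^t=\Pi\theta^{t_0}+\eta\sum_e n_e(t)\,\Pi v_e+o(M),$

where $n_e(t)$ counts the occurrences of the categorical error $e$ since $t_0$.

*Step 3: there are no bursts.* We claim that $N(4T)-N(t_0)=o(M)$. Otherwise, this count reaches $\beta M/\eta$ in infinitely many windows, for some $\beta>0$. Decrease β so that $\sqrt2\,\beta\max_e|\Pi v_e|<1/4$. By (9), the margin stays above $M/2$ until the count reaches $\beta M/\eta$.

Give the $i$th of these errors the parameter $\tau=\eta i/M$, and interpolate the counts $\eta n_e/M$ linearly in τ. The resulting functions are 1-Lipschitz, and $\Pi\theta^{t_0}/M$ is bounded. By the Arzelà–Ascoli theorem, a subsequence converges to a path of the form (5) on $[0,\beta]$.

By (9) and (e), this path is greedy. Its margin starts at 1 or more by step 1, and never exceeds 1 by (a). This contradicts lemma 3 and proves the claim.

By (9), it follows that $t_1=4T$ in all late windows. The intervals $[2T,4T]$ cover all large times, so

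(10) $\quad \operatorname{imb}(\theta^t)=o(M(t)),\qquad d(\theta^t)\ge(1-o(1))M(t).$

*Step 4: the whole run.* Only categorical errors change $\Pi\theta^t$. So (10) implies that there are infinitely many of them. It also implies that $\theta^t$ is within $o(M(t))$ of the vector held at the latest one. Together with (a), this gives $d(\theta^t)/M(t)\to1$.

Now take any sequence of horizons $t\to\infty$. Rescale all the categorical errors before $t$ as in step 3, with $M(t)$ in place of $M$. By tameness, the parameter intervals have bounded length. A subsequence therefore converges to a path of the form (5) with $u(0)=0$.

By tameness again, an error with parameter $\tau>0$ occurs at a time $t'$ with $M(t')\ge\tau M(t)/R'$, for a constant $R'$. So (10) gives $d(u(\tau))\ge\tau/R'>0$, and (e) shows that the path is greedy. Its endpoint is the limit of $\theta^t/M(t)$ along the subsequence, and it has margin 1. □

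**B.5** Two observations are used in all the applications.

First, suppose that $e$ is tight at $u$, with $d(u)>0$. Suppose also that $K_e\subseteq K$, where $K$ is a closed convex cone covered by the cones of categorical errors. Then $K$ and $K_e$ are equally far from $u$, and they share their nearest point. So $d_e(u)$ and $\nabla d_e(u)$ can be computed from $K$.

The second is Skorokhod's reflection lemma. Let λ be continuous and nondecreasing, with $\lambda(0)=0$. Suppose that $\lambda\ge\phi$ for a continuous φ, and that λ is locally constant where $\lambda>\phi$. Then

(11) $\quad \lambda(\tau)=\max\bigl(0,\max_{[0,\tau]}\phi\bigr).$

In particular, $\lambda=\phi$ if φ is nondecreasing and $\phi(0)=0$.

## C Fact 3

**C.1** *Proof of fact 3a.* Tameness follows from the argument of Tesar and Smolensky (1998) and Magri (2012, 2016). Number the constraints from the top of a consistent ranking. A constraint $C_k$ is demoted only when $\theta_k\ge\theta_h-\Delta$ for some $h<k$. By induction on $k$, all values are $\gtrsim0$. Their sum falls by at least $\eta/n$ with each error, so $\eta N(t)\lesssim0$.

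For stability, take an ERC whose set of W's is $W$ and which has an L at $C_k$. Let

$$K(k,W)=\{\theta:\theta_k\ge\theta_h\text{ for all }h\in W\}.$$

These cones have the same union as the $K_e$. An error that demotes $C_k$ has $K_e\subseteq K(k,W)$ for its own $W$.

The nearest point to $u\notin K(k,W)$ raises $u_k$ to some level and lowers to that level the W's above it. The derivative of the distance in the direction $w$ is therefore $\sum_{h\in W}\beta_h(w_h-w_k)$. Here the $\beta_h\ge0$ are not all zero, and $\beta_h>0$ only if $u_h>u_k$.

A convex combination $w$ of updates has a negative sum. Among its smallest coordinates, choose $k$ with $u_k$ largest. Since $w_k<0$, some error in the combination demotes $C_k$. For that error, the derivative is positive. So fact 2 applies.

We turn to the limit for EDCD. The distance to $K(k,W)$ is nondecreasing in each difference $u_h-u_k$. It is strictly increasing in the largest difference when that difference is positive. The nonempty closed set $\{u\le0:d(u)\ge1\}$ is thus closed under coordinatewise maxima, and has a greatest element $u^*$.

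A greedy path from 0 satisfies $u\le0$, hence $u\le mu^*$. Suppose that the maximum of $mu^*_k-u_k$ over $k$ and τ is positive. Among the $k$ that attain it, take one with $u^*_k$ largest, and take the first τ at which this $k$ does so. Since $mu_k^*$ is nonincreasing, $u_k$ is not locally constant at τ. So some $K(k,W)$ is at distance $m/\sqrt2$ from $u(\tau)$.

But $u_h-u_k\ge m(u^*_h-u^*_k)$ for all $h\in W$, strictly whenever $u^*_h>u^*_k$. The distance therefore exceeds $m/\sqrt2$, a contradiction. Hence $u=mu^*$. □

**C.2** *Proof of fact 3b.* Tameness and anchoring follow from fact 1 and lemma 2. A categorical error promotes one $C_h$ and demotes one $C_k$. A positive margin is the least of the corresponding gaps $u_h-u_k$.

Since Π is orthogonal, a convex combination $w$ satisfies $\sum_e\alpha_e(w_h-w_k)=|w|^2$. Furthermore, $w\ne0$: by (3b), the vector that assigns each constraint the height of its block has a positive inner product with every $\Pi v_e$. So the learner is stable.

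Let $u^*$ be the shortest vector in the convex set $\{u\in Z:d(u)\ge1\}$. Along a greedy path from 0, almost everywhere,

$$\tfrac12\bigl(|u-mu^*|^2\bigr)'=(u-mu^*)\cdot u'-m'\,(u-mu^*)\cdot u^*.$$

The first inner product is nonpositive, because a tight gap equals $m$ at $u$ and is at least $m$ at $mu^*$. The second is nonnegative, because $u/m$ belongs to the convex set. As $m'\ge0$, we obtain $u=mu^*$. □

**C.3** The example in section 3.4 is layered and has no variation. A positive margin equals $\min(u_1-u_2,u_2-u_3)$. Each tight error increases its own gap and also the sum of the two gaps, so the learner is stable.

By fact 2, both gaps tend to infinity. The ratio of the error probabilities of the second and first forms therefore tends to $\varphi/(1-\varphi)$. By the conditional Borel–Cantelli lemma, so does the ratio of their error counts.

On a path obtained in B.4, let $x$ be the mass of the first two forms and $y$ that of the third. The gaps are $2x-y$ and $2y-(1-\varphi)x$. By (11), both equal $m$. Hence $u_1=x=3m/(3+\varphi)$.

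## D Fact 4

Tameness and anchoring follow from fact 1 and lemma 2. For $u\in Z$, write $\ell=u_9=u_{10}$.

**D.1 The tight errors.** A categorical error occurs exactly when an unattested candidate beats every variant. By table 1, the corresponding cones are the following:

- $\{\theta_{11}\ge\theta_h\}$ for $h=5,9,10$;
- $\{\theta_8\ge\theta_h\}$ for $h=1,2,7$;
- $\{\theta_7\ge\theta_h\}$ for $h=1,2$, and $\{\theta_7\ge\max(\theta_h,\theta_8)\}$ for $h=3,4$;
- $\{\min(\theta_9,\theta_{10})\ge\theta_h\}$ for $h=1,2,5,7$, and $\{\min(\theta_9,\theta_{10})\ge\max(\theta_6,\theta_{11})\}$.

If $m=d(u)>0$, then $u_7>u_8$ and $\ell>u_{11}$. The second argument of each maximum thus does not affect the distance. It follows that $u$ satisfies the inequalities in (12). The cones that do not appear there involve sums of two gaps, and they are strictly farther away.

(12)

| mass | inequality | promoted constraints |
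|---|---|---|
| $a_i$, $i\le4$ | $u_i-u_7\ge m$ | $C_i$, and also $C_8$ if $i=3,4$ |
| $a_i$, $i=5,6$ | $u_i-\ell\ge\gamma m$ | $C_i$, and also $C_{11}$ if $i=6$ |
| $r$ | $\ell-u_{11}\ge m$ | $C_9$ or $C_{10}$ |
| $f$ | $u_7-u_8\ge m$ | $C_7$ |
| $g$ | $u_7-\ell\ge\gamma m$ | $C_7$ |

The errors that promote $C_7$ count toward $g$ if they demote $C_9$ or $C_{10}$, and toward $f$ otherwise. A tight error requires equality in its own row, with one exception: for the GLA, an error of kind $g$ may instead have equality in row $f$.

The exception does not arise for the minGLA. With equality in row $f$, the nearest point of $\{\theta_8\ge\theta_7\}$ has $\theta_8=u_7-m/2>\ell$. So $C_8$ is the highest L there.

A combination of projected updates with these masses has the coordinates

(13)
$$u_i=a_i\ \ (i\le6),\qquad u_7=f+g-a_1-a_2-a_3-a_4,$$
$$2\ell=r-a_5-a_6-g,\qquad u_{11}=a_6-r,$$
$$u_8=a_3+a_4-f-g\ \text{ (GLA)},\qquad u_8=a_3+a_4-f\ \text{ (minGLA)}.$$

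**D.2 Stability.** Let $w$ be a convex combination of tight errors, with coordinates given by (13). Suppose that it increases $d_e$ for none of the errors it uses.

If $r>0$, then $w_9\le w_{11}$, that is, $3r\le a_5+3a_6+g$. This inequality also holds if $r=0$. It gives $w_9\le0$, which forces $a_5=a_6=0$.

If $f+g=0$, then $r=0$. Some $a_i$ with $i\le4$ is then positive, and its gap increases. So $f+g>0$.

We also have $w_7>0$. Either $a_1,\dots,a_4$ all vanish and $w_7=f+g$, or else $w_7\ge a_i>0$ for some $i$. Hence $u_7-\ell$ increases, which forces $g=0$ for the minGLA.

For both rules, it follows that $w_7+w_8=-a_1-a_2\le0$. So $u_7-u_8$ increases too. This contradicts $f+g>0$.

**D.3 The greedy path.** Now let the masses be the cumulative ones along a greedy path from 0. By (11), $a_1,\dots,a_4$ have a common value $a$, and $a_5,a_6$ have a common value $b$.

The first and third rows of (12) read $5a\ge f+g+m$ and $3r\ge4b+g+2m$. Their right-hand sides are nondecreasing, so both are equalities by (11). Hence $u_7=(f+g-4m)/5$ and $\ell=(m-b-g)/3$. The remaining rows become (14).

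(14)

a. $4b+g\ge(1+3\gamma)m$

b. $8g+3f+5b\ge(17+15\gamma)m$

c. $4(f+g)\ge11m$ for the GLA; $\ 4f\ge g+11m$ for the minGLA

For the GLA, (11) gives $b\le(1+3\gamma)m/4\le0.9m$. Then (14b) gives $8(f+g)\ge25m$. So (14c) is strict for $m>0$. Hence $f=0$, and $g$ increases only when (14b) is an equality.

Next, $8(4b+g)\ge8g+5b\ge(17+15\gamma)m$, which exceeds $8(1+3\gamma)m$ because $\gamma<1$. So (14a) is strict and $b=0$. By (11), $g=(17+15\gamma)m/8$. Substituting into (13) at $m=1$ yields (6a).

For the minGLA, (11) gives $4f=g+11m$. Then (14b) becomes $7g+4b\ge(7+12\gamma)m$. Equality holds here and in (14a) for

$$b^*=\tfrac38\gamma m,\qquad g^*=\bigl(1+\tfrac32\gamma\bigr)m.$$

The map $\phi\mapsto\lambda$ in (11) does not increase distances in the supremum norm. Therefore

$$\|b-b^*\|\le\tfrac14\|g-g^*\|,\qquad\|g-g^*\|\le\tfrac47\|b-b^*\|.$$

So $b=b^*$ and $g=g^*$, which yields (6b). Fact 4 now follows from fact 2. □

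## E Facts 5, 6, and 7

**E.1** Let Δ and $\lesssim$ be as in appendix A. In E.1 and E.2, measure each ranking value from its initial value. This changes each comparison by at most $2\Delta$.

Call an error on /luettelo/ or /kamera/ a *source* error, and let $s$ be η times the number of source errors so far. By table 3,

(15) $\quad S+\Lambda+I=s=\Lambda+H+B+A.$

Put $S'=S-s/3$, $\Lambda'=\Lambda-s/3$, and $I'=I-s/3$, so that $S'+\Lambda'+I'=0$. Put $G=\Lambda+H-2s/3$.

**Lemma 5** *There is an absolute constant $c\ge1$ such that the following hold up to the horizon, whatever the order of the data.*

*a. The quantities $|S'|,|\Lambda'|,|I'|,G,-A,-B,A-s/3,B-s/3$ are all at most $c\Delta$.*

*b. A demotion of $A$ or $B$ leaves that value at least $s/6-c\Delta$.*

*c. An update that increases $G$ leaves $2G\le c\Delta-\min(A,B)$.*

*d. A source error requires $G\ge-c\Delta$, and it lowers $G$ by $2\eta/3$.*

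*Proof.* Write $[X]$ for the maximum of $X$ up to the horizon, and let $\mu=[G]/2\ge0$. Every quantity starts at 0. To bound $[X]$, it therefore suffices to examine the updates that increase $X$. Note that $\Lambda\lesssim H$ implies $2\Lambda'\lesssim G$, hence $\Lambda'\lesssim\mu$.

The value $S'$ increases only on /kala/, when $S'\lesssim\Lambda'$, that is, $2S'\lesssim-I'$. Likewise, $I'$ increases only when $I'\lesssim\Lambda'$. So

$$[S']\lesssim[-I']/2,\qquad[I']\lesssim[-S']/2.$$

The value $S'$ decreases only on source errors, when $\Lambda'\lesssim\mu$. The value $I'$ decreases only when $\Lambda'\lesssim\mu$ or $\Lambda'\lesssim I'$, and the latter gives $-2I'\lesssim S'$. So

$$[-S']\lesssim\mu+[I'],\qquad[-I']\lesssim\mu+[S'].$$

Together, these give $[S'],[I']\lesssim\mu$ and $[-S'],[-I']\lesssim2\mu$.

The value $\Lambda'$ increases only when $\Lambda'\lesssim\mu$ or $\Lambda'\lesssim I'$, so $[\Lambda']\lesssim\mu$. It decreases only when $-2\Lambda'\lesssim I'$ or $-2\Lambda'\lesssim S'$, so $[-\Lambda']\lesssim\mu/2$.

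Each of $A$ and $B$ is promoted only when it is $\lesssim H=G-\Lambda'+s/3$. So $[A-s/3],[B-s/3]\lesssim5\mu/2$. The value $A$ is demoted only when $H\lesssim A$. By (15), at such a time

(16) $\quad 2A\gtrsim s-\Lambda-B\gtrsim s/3-7\mu/2.$

The same holds for $B$. Hence $[-A],[-B]\lesssim7\mu/4$.

Finally, $G$ increases only when /korjaamo/ or /maailma/ promotes $H$. In the first case, $H\lesssim B=s/3-G-A$, so

(17) $\quad 2G\lesssim\Lambda'-A.$

The second case is symmetric. Hence $4\mu=2[G]\lesssim11\mu/4$, and so $\mu\lesssim0$.

This proves (a). Then (16) gives (b) and (17) gives (c). Part (d) follows from $2\Lambda'\lesssim G$ and table 3. □

**E.2** *Proof of fact 5.* Let $t_j$ be the time of the $j$th source error. Consider the variant of /korjaamo/ preferred by \*Ŏ and the variant of /maailma/ preferred by \*Ă. Let $2\beta$ be the smaller of their probabilities of being sampled.

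Since $t_j$ is a stopping time, Hoeffding's inequality and the Borel–Cantelli lemma yield an almost surely finite $j_0$ with the following property. For each $j\ge j_0$ with $t_j<\infty$, both variants occur at least $\beta j$ times in the $j$ iterations after $t_j$.

Take $j=\max(j_0,\lceil\kappa\Delta/\eta\rceil)$, where κ is large in terms of $c$ and β. If $t_j+j$ exceeds the horizon, there are at most $2j$ source errors. Suppose it does not.

From time $t_j$ on, we have $s\ge\kappa\Delta$. By lemma 5b, no demotion leaves $A$ below $4c\Delta$. By (15) and lemma 5a, $H+A\ge s/3-2c\Delta$. So while $A<4c\Delta$, the noise cannot bridge the gap from $A$ to $H$, and each occurrence of the chosen variant of /maailma/ promotes $A$. The same holds for $B$. Both values are at least $-c\Delta$ at time $t_j$. Hence both are at least $4c\Delta$ from time $t_j+j$ until the horizon.

During that period, any increase of $G$ leaves $G\le-3c\Delta/2$, by lemma 5c. By lemma 5d, no source error can follow such an increase. Before the first such increase, there are at most $3c\Delta/\eta+1$ source errors, by lemma 5a and 5d.

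In all cases, $s=O(\Delta+\eta j_0)$. By lemma 5a and (15), all the ranking values obey a bound of the same order. The number of errors on /kala/ is $S/\eta$. This proves the claims on categorical errors and tameness.

The ERCs of the three variable forms are linearly independent as vectors. For each of these forms, the difference between the numbers of errors in the two directions is therefore $O(\Delta/\eta+j_0)=o(t)$. This is also the difference between the number of times a variant was received and the number of times it was predicted. The law of large numbers completes the proof. □

**E.3** *Proof of fact 6.* The updates on the four remaining forms preserve $S+I-H-B$. Suppose that the predictions of some sequence of reachable vectors converge to the target probabilities. Then /korjaamo/ forces $H-B$ to stay bounded. Hence /luettelo/ forces $\Lambda-H\to\infty$. Hence /naapuri/ forces $\Lambda-I$ to stay bounded, and /kala/ forces $S-\Lambda\to\infty$. So $S+I-H-B\to\infty$, a contradiction. □

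**E.4** Let $Z=\{\Lambda=I,\ H=B=A\}$. This subspace is a complement of $V$. Up to constant factors, the imbalance equals the largest of $|\Lambda-I|$, $|H-B|$, and $|H-A|$.

**Lemma 6** *For the GLA on the test case in table 3, the variation is anchored with respect to $Z$.*

*Proof.* For (7a), we use induction along the sequence. Suppose that $\Lambda-H>\Delta$ at all earlier steps. The errors on /naapuri/ have then acted on $\Lambda,I$ as steps of kind (ii) in lemma 1. They preserve $\Lambda+I$, so Λ has stayed within $O(\Delta)$ of its starting value $\Lambda_0$.

The three values $H+\Lambda-\Lambda_0$, $B$, $A$ are unaffected by /naapuri/. The other variable errors preserve their sum and act on them as steps of kind (ii), with a fixed multiple of Δ in place of Δ. By lemma 1, the three differences that measure the imbalance are now at most $c_1\Delta$, for an absolute constant $c_1\ge1$.

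If $\Lambda-H\le\Delta$ now, then raising $H$ by $c_1\Delta$ reaches the cone of an error on /luettelo/. So $d\le\sqrt2c_1\Delta$. When $c$ is large, this cannot happen at a vector from which a further step is taken, and the induction continues.

For (7b), first level $H,B,A$ as in lemma 2. Then repeat the following while $H<\Lambda$ and $|\Lambda-I|>2\eta$. Make the error on /naapuri/ that brings Λ and $I$ closer by $2\eta$. This error is compatible with the current vector, because $H<\Lambda$. Then level $H,B,A$ again, which takes $O(1)$ steps.

The procedure stops after $O(1+|\theta|)$ steps. At that point, either the imbalance is $O(1)$, or $H\ge\Lambda$ and hence $d=O(1)$. □

**E.5** *Proof of fact 7.* Write $u=(S,\ell,\ell,h,h,h)\in Z$. The source errors have distance 0 unless $\ell>h$, and their margin is then $\ell-h$. In that case, the margin of /kala/ is $\max(0,S-\ell)$.

Take a combination of projected updates with mass $k$ on /kala/ and mass $s$ on source errors. The value $S$ and both sums in (15) vanish on $V$. So $S=k$, $S+2\ell=s$, and $\ell+3h=s$. Hence

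$$S-\ell=\frac{3k-s}{2},\qquad \ell-h=\frac{s-2k}{3}.$$

Each kind of error, on its own, increases its own gap. Moreover, $(S-\ell)+2(\ell-h)=(k+s)/6$, so every mixture increases at least one gap. The learner is therefore stable.

Along a greedy path from 0, we have $3k\ge s+2m$ and $s\ge2k+3m$. By (11), both are equalities. So $k=5m$ and $s=13m$, whence $u=m\,(5,4,4,3,3,3)$ and $k+s=18m$.

By fact 5 and lemma 6, fact 2 applies and gives the limit of $\theta^t/M(t)$. The paths constructed in B.4 are limits of the rescaled error counts, so also $\eta N(t)/M(t)\to18$. □
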